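\documentclass[preprint,11pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\begin{frontmatter}
\title{The Number of Robot--Goal Assignments Reachable by Root Locus Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Frascarelli, Pallottino and Landi route $N$ point robots to $N$ goals along the Generalized Root Locus of a meromorphic function with poles at the starts and zeros at the goals. The assignment is an output of their method. We ask how many of the $N!$ assignments can be obtained when both the phase and the function are free, subject only to the hypotheses of their main theorem. In a simply connected workspace, the maximum of this number over all placements of starts and goals is $(\log N)^{\Theta(N)}$. With obstacles the same law holds for rational functions of degree at most $\lambda N$, for each fixed $\lambda\ge2$. Varying the phase of one such function gives only $O(N)$ assignments. In both settings, therefore, the choice can be made superexponentially larger on suitable instances, but for large $N$ almost all assignments are out of reach on every instance.
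\end{abstract}
\end{frontmatter}

\section{Introduction}

A multi-robot planner that chooses the assignment itself is convenient as long as the robots are interchangeable. When some pairings are preferred or required, one needs to know how far the planner can be steered. We study this question for the Generalized Root Locus (GRL) planner of Frascarelli, Pallottino and Landi \cite{FPL}. They prove that the branches of the GRL are disjoint and avoid the obstacles whenever the phase is admissible, and they observe that the phase selects one of finitely many assignments. Their theorem leaves much more freedom than the phase, since the function may have any number of zeros and poles outside the workspace. Topology imposes no restriction either: every assignment can be drawn with disjoint arcs.

The closest results concern level curves without prescribed points. Every noncrossing matching of $2n$ directions at infinity is realized by the zero set of a harmonic polynomial of degree $n$ \cite{MSS,EJN}, which gives a Catalan number of patterns. Rational lemniscates of unrestricted degree approximate very general shapes \cite{BEL}. With prescribed points and straight edges, there are only $2^{O(N)}$ noncrossing matchings \cite{ACNS}. We know of no earlier estimate for the number of assignments available to root loci with prescribed poles and zeros, beyond the dependence on the phase.

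We show that the maximal number is neither exponential nor factorial:
\begin{itemize}
\item \emph{Many assignments} (Section~\ref{sec:lower}). For large $N$, every workspace contains an instance on which rational functions of degree at most $2N$ produce at least $(\log N)^{N/42}$ assignments.
\item \emph{A matching limit for rational functions} (Section~\ref{sec:upper}). On every instance, with any obstacles, rational functions of degree at most $d$ produce at most $((d/N)\log d)^{O(N)}$ assignments.
\item \emph{No gain from high degree in simply connected workspaces} (Section~\ref{sec:disk}). In the disk, degree $18N$ produces every assignment that a meromorphic function can. The bound $(\log N)^{O(N)}$ follows for all simply connected workspaces, with no restriction on the function.
\end{itemize}

\section{Problem formulation and main result}

Let $D\subset\mathbb C$ be a bounded domain bounded by $N_{\rm obs}$ disjoint piecewise-smooth Jordan curves. An \emph{instance} $\Sigma$ consists of $2N$ distinct points of $D$, called \emph{marks}: the starts $p_1,\dots,p_N$ and the goals $\zeta_1,\dots,\zeta_N$. As in \cite{FPL}, $j$ is the imaginary unit. The GRL of a function $R$ at the phase $\theta$ is the set where $F=e^{j\theta}R$ is negative, so we absorb the phase into $F$.

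\begin{definition}
A function $F$, meromorphic near $\overline D$, is \emph{admissible} if its poles and zeros in $\overline D$ are simple and are exactly the starts and the goals, respectively, and if $F$ is not a negative real number at any point of $\partial D$ or at any critical point in $D$.
\end{definition}

These are the hypotheses of \cite[Theorem~1]{FPL}. By that theorem, the \emph{locus} $F^{-1}([-\infty,0])\cap\overline D$ consists of $N$ disjoint arcs in $D$, the \emph{branches}. They join $p_i$ to $\zeta_{\sigma(i)}$ for a permutation $\sigma=\sigma_F$, and $|F|$ decreases strictly along them. For $c\in[-\infty,0]$ the solutions of $F=c$ are simple and move continuously with $F$ and $c$. Hence $\sigma_F$ is constant along continuous families of admissible functions.

Let $\mathcal A(D,\Sigma)$ be the set of all $\sigma_F$, and $\mathcal A_d(D,\Sigma)$ the subset obtained from rational $F$ of degree at most $d$. For comparison, a fixed rational $R$ of degree $d$ excludes at most $2d-2$ critical phases and $N_{\rm obs}$ arcs of phases. Varying its phase gives at most $2d-2+N_{\rm obs}$ assignments.

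\begin{theorem}[Reachable assignments]\label{thm:main}
There are absolute constants $C,N_0$ such that the following hold for every $D$ and $N\ge3$.
\begin{enumerate}
\item \emph{(Construction.)} If $N\ge N_0$, some instance has $|\mathcal A_{2N}(D,\Sigma)|\ge(\log N)^{N/42}$.
\item \emph{(Rational functions.)} For every instance and $d\ge N$, $|\mathcal A_d(D,\Sigma)|\le\bigl(\frac dN\log d\bigr)^{CN}$.
\item \emph{(Arbitrary functions.)} If $D$ is simply connected, every instance has $|\mathcal A(D,\Sigma)|\le(\log N)^{CN}$.
\end{enumerate}
\end{theorem}

Since $N!\ge(N/e)^N$, we obtain at once:

\begin{corollary}[Labeled robots]
In a simply connected workspace, on every instance, at most a fraction $N^{-(1-o(1))N}$ of the assignments is reachable. In any workspace and for large $N$, rational functions of degree at most $d$ can reach all assignments of an instance only if $d\ge N^{1+c}$, where $c>0$ is absolute.
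\end{corollary}

\emph{Strategy of the proof.} Where many branches run side by side they behave like an ordered list, in which a singularity inserts an entry and a mark selects the entry of a given rank. The effect of the insertions on a mark is the number of points of a planar set in a quadrant. For item~1 we give a linear number of such counts about $\log N$ independent values each. For item~2 we reduce an arbitrary rational function to such a list, and use that all quadrant counts can be stored in $O(N)$ bits with a small error. Item~3 follows from item~2 by interpolation.

\section{Admissible functions in a simply connected workspace}\label{sec:disk}

We use the following form of Pick's theorem \cite{Sarason}. If $\Pi$ is a polynomial with all its zeros in the unit disk $\mathbb D$, then an element of least supremum norm in a coset of $\Pi H^\infty$ is zero or a constant multiple of a Blaschke product of degree less than $\deg\Pi$. The change of variables in Step~1 below is of the kind used for gain margins in \cite{KT}.

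\begin{proposition}[Degree reduction]\label{prop:disk}
Let $D$ be simply connected, and let $\Sigma'$ be the image of $\Sigma$ under a conformal map onto $\mathbb D$. Then $\mathcal A(D,\Sigma)\subset\mathcal A_{18N}(\mathbb D,\Sigma')$.
\end{proposition}

\begin{proof}
\emph{Step 1 (parametrization).} Transfer an admissible $F$ to $\mathbb D$; it is continuous up to the circle. The function
\[
R_*(z)=\prod_{i=1}^N\frac{(z-\zeta_i)(1-\overline{\zeta_i}z)}{(z-p_i)(1-\overline{p_i}z)}
\]
is positive on the circle. So $F=R_*e^H$ with $H$ holomorphic and $|\Im H|<\pi$ on $\overline{\mathbb D}$. With $b=\tanh(H/4)$ we get
\[
F=F_b:=R_*\Bigl(\frac{1+b}{1-b}\Bigr)^2,\qquad\|b\|_\infty<1.
\]
Conversely, if $b\in H^\infty$ and $\|b\|_\infty\le t_0<1$, the locus of $F_b$ lies in a disk $|z|<r_0<1$ depending only on $t_0$ and $\Sigma'$. We say that $b$ \emph{realizes} $\sigma$ if this locus contains no critical point and induces $\sigma$.

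Fix $\sigma\in\mathcal A(D,\Sigma)$. Let $\tau<1$ be the infimum of the norms of functions realizing it, and fix $t_0\in(\tau,1)$. By Montel's theorem some minimizing sequence $b_n$ converges locally uniformly to a function $b_*$ with $\|b_*\|_\infty\le\tau$.

\emph{Step 2 (break points).} The locus of $F_{b_*}$ is a finite plane graph. Its leaves are the $2N$ marks. Its other vertices are critical points $c_v$, of multiplicity $k_v$ and degree $2k_v+2$. By Euler's formula it has at least $\sum k_v-N+1$ bounded faces. Each of them has a pole on its boundary, by the maximum principle for $\Im F_{b_*}$, and a leaf borders only one face. Hence $\sum k_v\le2N-1$.

\emph{Step 3 (interpolation).} Take small disjoint disks $U_v$ around the $c_v$. Let $\mathcal U$ be the convex set of $b$ with $\|b\|_\infty\le t_0$ and $|b-b_*|<\epsilon$ on $|z|\le(1+r_0)/2$. By Hurwitz's theorem and compactness, for small $\epsilon$ each $F_b$ with $b\in\mathcal U$ has exactly $k_v$ critical points in $U_v$, and no other critical point on its locus.

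For large $n$ let $\Pi_n=\prod(z-c)^2$, over the critical points of $F_{b_n}$ in $\bigcup U_v$ with multiplicity. Then $\Pi_n\to\Pi=\prod(z-c_v)^{2k_v}$. Every $b\in\mathcal U$ congruent to $b_n$ modulo $\Pi_n$ realizes $\sigma$. Indeed, along the segment from $b_n$ to $b$ these critical points and their values stay fixed, so no critical point meets the locus.

Let $g_n$ be the polynomial remainder of $b_n-b_*$ modulo $\Pi_n$. Hermite's formula gives $g_n\to0$, so $b_*+g_n$ realizes $\sigma$ for large $n$. Suppose $\|b_*+\Pi g\|_\infty<\|b_*\|_\infty$ for some $g\in H^\infty$. For a small fixed $t>0$ and large $n$, the function $b_*+g_n+t\Pi_ng$ would then realize $\sigma$ with norm less than $\tau$, which is impossible. By Pick's theorem, $b_*$ is rational of degree at most $4N-3$, and $\deg g_n\le4N-3$ too. Thus $F_{b_*+g_n}$ is admissible and has degree at most $2N+4(4N-3)\le18N$.
\end{proof}

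In particular, item~3 of Theorem~\ref{thm:main} follows from item~2.

\section{An instance with many assignments}\label{sec:lower}

\subsection{Arrays with prescribed quadrant sums}

Let $q\ge2$ and $h=2^q$. A \emph{probe} is a pair $(x,t)=(a2^i,b2^{q-1-i})$ with $a,b$ odd, $0\le i<q$ and $0<x,t<h$. There are $n=qh/2$ probes. Put $S_0(x,t)=q(ab-1)/2$. The next lemma superposes $q$ binary nets, using their known description by bit vectors (see \cite[Section~3.3]{WY}).

\begin{lemma}\label{lem:array}
For every map $f$ from the probes to $\{0,\dots,q\}$ there is an $h\times h$ array $T$ of nonnegative integers, with all row and column sums equal to $q$, such that at every probe
\[
\sum_{x'\le x,\ t'\le t}T(x',t')=S_0(x,t)+f(x,t).
\]
\end{lemma}

\begin{proof}
Give each probe a bit. The probes are the centers of the dyadic rectangles of area $2h$ in $[0,h]^2$. If the bit is $1$, link the left half of that rectangle with its lower half, and the right half with the upper half. If it is $0$, link left with upper and right with lower.

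The dyadic rectangles of area $h$ now form $h$ chains, each containing one rectangle of every shape. Along a chain the horizontal sides are nested and so are the vertical sides, so its members share a unit square. Put a point there. Every dyadic rectangle of area $h$ then contains exactly one point.

The lower left quarter of the rectangle of a probe contains a point exactly when the bit is $1$. The rest of $[0,x]\times[0,t]$ is tiled by $(ab-1)/2$ dyadic rectangles of area $h$. Write $f$ as a sum of $q$ bit vectors and add the corresponding arrays.
\end{proof}

\subsection{Inserting branches}

After a similarity, $D$ contains the disk $|z|\le2$. We add lines to the real locus of a polynomial by adding distant roots, as in \cite{MSS}, and assemble the scales as in Viro's patchworking \cite{Viro}.

Fix positive even integers $m_0,L$ and put $m=m_0+L$. For odd $\ell<L$ let $\gamma_\ell\in(0,\pi)$ be an irrational multiple of $\pi$, and let $\gamma_{\ell+1}=-\gamma_\ell$. With $r_\ell=\epsilon^{L+1-\ell}$, define
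\[
P(z)=(z^{m_0}+jr_0^{m_0})\prod_{\ell=1}^L(z-r_\ell e^{j\gamma_\ell}),\qquad
\mathcal M(r)=\max(r,r_0)^{m_0}\prod_{\ell=1}^L\max(r,r_\ell).
\]
Let $U$ be a polynomial of degree less than $m$, depending on $\epsilon$, with $U(z)=o(\mathcal M(|z|))$ uniformly as $\epsilon\to0$. Put
\[
F_1=\frac{z^m-1}{z^m+1}\bigl(1-2(P+U-z^m)\bigr),
\]
so that
\begin{equation}\label{eq:F1}
\tfrac12(1+z^m)(F_1+1)=P+U-z^m(P+U-z^m).
\end{equation}

\begin{lemma}[Insertion rule]\label{lem:insert}
For small $\epsilon$, $F_1$ is admissible for the starts $z^m=-1$ and the goals $z^m=1$. For even $\ell\le L$, $\nu=m_0+\ell$ and an integer $y$, exactly one branch crosses $|z|=\sqrt{r_\ell r_{\ell+1}}$ at the angle $2\pi y/\nu+o(1)$. We say that it has \emph{position} $y$ at stage $\ell$. Moreover:
\begin{enumerate}
\item If $\ell<L$ and $0<y<\nu/2$, its position at stage $\ell+2$ is $y$ when $2\pi y/\nu<\gamma_{\ell+1}$, and $y+1$ otherwise.
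\item If $\ell=L$, it ends at the goal $e^{2\pi jy/m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a large $K$. By \eqref{eq:F1}, on each annulus $Kr_\ell\le|z|\le r_{\ell+1}/K$ the function $F_1+1$ is a monomial of degree $m_0+\ell$ times $1+O(1/K)+o(1)$. The coefficient is positive for even $\ell$. By Cauchy's estimate there is no critical point in the annulus, and the locus consists of $2(m_0+\ell)$ nearly radial arcs.

On the remaining pieces we have analytic convergence. For $|z|\ge1/K$, $F_1\to(z^m-1)/(z^m+1)$, which has a radial locus and positive real part on $\partial D$. At $z=r_\ell\xi$, the function $(F_1+1)/(2\mathcal M(r_\ell))$ tends to $\xi^{m_0}+j$ if $\ell=0$, and otherwise to
\[
H(\xi)=A\,\xi^{k}(1-e^{-j\gamma_\ell}\xi),\qquad k=m_0+\ell-1,
\]
with $A=1$ for odd $\ell$ and $A=-e^{j\gamma_\ell}$ for even $\ell$. The only nonzero critical point of $H$ lies on the ray $\arg\xi=\gamma_\ell$, where $H$ is real only at its zeros. So all the limiting loci are smooth on their pieces. Hence $F_1$ is admissible, and its locus is obtained by joining small perturbations of these loci across the annuli. This gives item~2.

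An arc of $H^{-1}(\mathbb R)$ leaving $0$ goes to infinity with $|H|$ increasing, so it avoids that ray. The argument of $H$ is constant along it. Its initial and final directions $\vartheta,\vartheta'$, taken in $(\gamma_\ell,\gamma_\ell+2\pi)$, therefore satisfy $(k+1)\vartheta'=k\vartheta+\gamma_\ell+\pi$.

Apply this to two consecutive angles $\gamma,-\gamma$, starting from $\vartheta=2\pi y/\nu\in(0,\pi)$. The first gives $(\nu+1)\vartheta'=2\pi y+\gamma\pm\pi$, with the sign of $\vartheta-\gamma$, and $\vartheta'\in(0,\pi)$. The second gives $(\nu+2)\vartheta''=2\pi y+\pi\pm\pi$. This is item~1.
\end{proof}

We call the passage from stage $\ell$ to stage $\ell+2$ an \emph{insertion}. It increases by one the positions beyond a chosen gap.

\subsection{Proof of item 1 of Theorem~\ref{thm:main}}

\emph{Step 1 (schedule).} Let $m_0=2h(q+1)+2$. Divide the branches with initial positions $1,\dots,h(q+1)$ into $h$ consecutive blocks of $q+1$. Given $f$, take $T$ from Lemma~\ref{lem:array}. For $t=1,\dots,h$ do the following.

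First make $T(x,t)$ insertions immediately before block $x$, for each $x$. Then go through the probes $(x,t)$ in increasing order of $x$. If the current stage is $\ell$, define the \emph{probe point}
\[
a_{x,t}=\sqrt{r_\ell r_{\ell+1}}\;e^{2\pi jy/(m_0+\ell)},\qquad y=x(q+1)+S_0(x,t),
\]
and make one insertion after the last block before passing to the next probe.

The positions of the blocks stay below $(m_0+\ell)/2$, so Lemma~\ref{lem:insert} applies throughout. Since $\sum_xT(x,t)=q$, the probe points do not depend on $f$. Neither does $m=m_0+2(qh+n)$, and $m+n\le7qh$.

When $a_{x,t}$ is defined, the last branch of block $x$ has position $y+f(x,t)$. So the branch at position $y$ belongs to that block. Exactly $xq-S_0(x,t)-f(x,t)$ later insertions precede it, and its final position is
\begin{equation}\label{eq:final}
x(2q+1)-f(x,t).
\end{equation}

\emph{Step 2 (exact passage).} Let $P_a$ be the monomial that approximates $P$ at the probe point $a$. These monomials have distinct degrees less than $m$. They satisfy $|P_a(z)|\le\mathcal M(|z|)$, $P_a(a)=\mathcal M(|a|)$, and $P_{a'}(a)=o(P_a(a))$ for $a'\ne a$.

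Take $U=j\sum_a\eta_aP_a$ with real $\eta_a$. By \eqref{eq:F1}, the equations $\Im F_1(a)/(2P_a(a))=0$ form a linear system whose matrix tends to the identity and whose right side tends to zero. It has a solution with $\eta_a\to0$. With this $U$, each probe point lies on the branch identified in Step~1. Fix one $\epsilon$ that works for all of the finitely many $f$.

\emph{Step 3 (cutting the branches).} Let $N\ge m+n$. Choose $N-m-n$ further points of $D$ that, for every $f$, are neither on the locus of $F_1$ nor critical. At each probe point and each further point $a$, place a goal at $a$ and a start at $a+\eta v$, and put
\[
F=F_1\prod_a\frac{z-a}{z-a-\eta v}.
\]
Here $\eta>0$ is small. The number $v$ is chosen so that $\lambda v\notin\mathbb R$ for all the finitely many values $\lambda=F_1'(a)/F_1(a)$. The instance does not depend on $f$, and $\deg F\le2N$.

For $z=a+\sqrt\eta\,\xi$, locally uniformly in $\xi\ne0$,
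\[
F(z)/F_1(a)=1+\sqrt\eta\,(\lambda\xi+v/\xi)+O(\eta).
\]
By the argument principle $F$ has exactly two critical points near $a$. They correspond to those of $\lambda\xi+v/\xi$, whose values $\pm2\sqrt{\lambda v}$ are not real. So they are off the locus, both at probe points and at further points. Away from the points $a$ we have $F\to F_1$. Hence $F$ is admissible, and each further start is joined to the adjacent goal.

Let $a$ be a probe point. For $\sqrt\eta\ll|z-a|\ll1$ we have $F/F_1(a)-1\sim\lambda(z-a)$, so the incoming and outgoing parts of the old branch persist down to the scale $\sqrt\eta$. At that scale the locus follows the two curves
\[
\xi=\frac{c\pm\sqrt{c^2-4\lambda v}}{2\lambda},\qquad c\text{ decreasing from }+\infty\text{ to }-\infty,
\]
with the principal square root. One runs from $\infty$ to $0$ and the other from $0$ to $\infty$. On a small circle around $\xi=0$ the first enters with $c<0$ and the second leaves with $c>0$. As $|F|$ decreases along a branch, the entering arc cannot be continued by the leaving one. So the incoming part ends at the goal $a$, and the outgoing part begins at the start $a+\eta v$.

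\emph{Step 4 (counting).} Begin at the start next to $a_{x,t}$ and apply $\sigma_F$. Whenever a probe point is reached, continue from the start next to it. The process ends at the root of unity with index \eqref{eq:final}. Thus $\sigma_F$ determines $f$, and $|\mathcal A_{2N}|\ge(q+1)^n$. Take the largest $q$ with $7q2^q\le N$. Then $N\le42n$, and $q+1\ge\log N$ for large $N$. \qed

\section{The upper bound for rational functions}\label{sec:upper}

Fix $\Sigma$ and $d$, and put
\[
\Lambda=(d/N)\log d,\qquad\delta=d^{-10}.
\]
We encode each $\sigma\in\mathcal A_d$ in $O(N\log\Lambda)$ bits, for a decoder who knows $\Sigma$ and $d$. Since $N!\le N^N$, we may assume that $N$ is large and $\Lambda\le N^{1/10}$. Note that $d\le N\Lambda$ and $\log d\le\Lambda$, so $O(N/\Lambda)$ integers of size $d^{O(1)}$ cost only $O(N)$ bits. All implied constants are absolute.

\subsection{Counting tools and logarithmic charts}

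The first lemma is known; sharper forms of its second item are in \cite{WY}.

\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item Given $d^{O(1)}$ subsets of an $M$-element set, each of size at least $K$, some set of $O(1+(M/K)\log d)$ elements meets all of them.
\item Given $M\le N\Lambda^{O(1)}$ points with integer coordinates of size $d^{O(1)}$, there is a string of $O(N)$ bits that determines the number of points in every quadrant $\{x'\le x,\ y'\le y\}$ with error $\Lambda^{O(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For item~1 choose the elements at random. For item~2 let $K=\lceil M\log^2d/N\rceil$. Sort the points by ordinate, cut the list into blocks of $K$, and store the last ordinate of each block. For each dyadic run of blocks store every $K$th abscissa in sorted order. Up to $K$ points, an initial part of the list is a union of $O(\log d)$ runs, and each run is counted with error at most $K$.
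\end{proof}

The marks may be spread over arbitrarily many scales, so we use logarithmic coordinates. For a \emph{center} $o$ let $w=\log(z-o)\in\mathbb C/2\pi j\mathbb Z$. Tile this cylinder by \emph{top squares} of side $s_0=2\pi/\lceil\Lambda\rceil$, and subdivide them dyadically down to a side $s_{\min}$. For a point $c$ with coordinate $w_c$ and a square $Q$ of side $s$, put
\[
V(z,c)=\frac{|z-o|\,|c-o|}{|z-c|^2}=\frac1{4|\sinh\frac12(w-w_c)|^2},\qquad
\omega_Q(c)=\min\Bigl\{1,\ s^2\sup_{z\in Q}V(z,c)\Bigr\}.
\]
Up to constants, $V$ is $|w-w_c|^{-2}$ within distance $1$ of $w_c$, and $e^{-|\Re(w-w_c)|}$ elsewhere.

\begin{lemma}[Charts]\label{lem:charts}
Let $S\subset\mathbb C$ with $1\le|S|\le4d$. There are radii $r_o\in(0,\infty]$ for $o\in S$, and $s_{\min}\le1/d$ with $\log(1/s_{\min})=O(\log^2d)$, such that:
\begin{enumerate}
\item Every point lies in $O(\log d)$ of the disks $|z-o|<r_o/2$.
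\item Every $z\notin S$ can be assigned a center $o\in S$ with $|z-o|\le\delta r_o$ and $\operatorname{dist}(z,S)\ge d\,s_{\min}|z-o|$.
\item For every $c\in\mathbb C$, $\sum_Q\omega_Q(c)=O(\log^5d)$. The sum is over all centers $o$ and all their squares that meet $|z-o|\le\delta r_o$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $S_0=S$. If $|S_i|>1$, two-color a Euclidean minimum spanning tree of $S_i$ and let $S_{i+1}$ be the smaller class. For $o\in S_i\setminus S_{i+1}$ let $r_o$ be the distance to the nearest other point of $S_i$; it is attained in $S_{i+1}$. The last remaining point gets $r_o=\infty$, and the next set is empty. There are $O(\log d)$ levels, and the disks of one level are disjoint. This proves item~1.

Let $\rho_i=\operatorname{dist}(z,S_i)$, take the first $i$ with $\rho_{i+1}>2\rho_i/\delta$, and let $o$ be a point of $S_i$ nearest to $z$. Then $o\notin S_{i+1}$ and $r_o\ge\rho_{i+1}-\rho_i\ge\rho_i/\delta$. Also $\rho_0\ge(\delta/2)^i\rho_i$. This proves item~2.

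The squares of one center and one side $s$ contribute $O(\log(1/s))$ to the sum in item~3, and only $O(\delta)$ if $|c-o|\ge r_o/2$. There are $O(\log^2d)$ sides. Item~1 completes the proof.
\end{proof}

\subsection{Strands}

Let $F$ be admissible and rational of degree at most $d$, and put $G=F/(F-1)$. On the closed branches $G$ is real and finite, and $G'\ne0$. The finite zeros and poles of $G'$, listed with multiplicity, are called \emph{charges}; there are at most $4d$. Put $\phi=\log G'$, so that $\phi'=\sum_c\pm1/(z-c)$. In a chart, $\mu:=d\phi/dw=(z-o)\phi'$ satisfies
\begin{equation}\label{eq:mu}
|d\mu/dw|\le\sum_cV(z,c),\qquad|\Im\mu|\le\sum_cV(z,c).
\end{equation}
Let $u=\Im G$, and let $u_\alpha=\Im(e^{j\alpha}G')$ be its derivative in the direction $\alpha$. Outside the charges define
\[
Z=\{u=0\},\qquad I_\alpha=\{u_\alpha=0\}=\{\Im\phi+\alpha\equiv0\bmod\pi\}.
\]
The curve $Z$ is smooth and contains the branches, and $I_\alpha$ is smooth for almost every $\alpha$. As real loci of rational functions, both consist of $O(d)$ arcs and lie on algebraic curves of degree $O(d)$.

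Choose $\alpha\in[0,\pi)$ and $\beta\in[0,\delta]$ uniformly and independently, and use $\psi=\alpha+\beta$ as the upward \emph{vertical} direction. Almost surely the marks have distinct abscissae and ordinates. For a fixed curve $\Gamma$,
\begin{equation}\label{eq:average}
\mathbb E_\alpha\,\#(\Gamma\cap I_\alpha)=\frac1\pi\int_\Gamma|d\Im\phi|.
\end{equation}
Let $W\supset\overline D$ be an open square with two vertical sides. The \emph{strands of the first kind} are the components of $I_\alpha\cap W$ after the points with vertical tangent are removed. The \emph{strands of the second kind} are the components of $\{z\in Z\cap W:u_\alpha u_\psi<0\}$. Strands are pairwise disjoint graphs over open intervals of abscissae.

\begin{proposition}[Few strands]\label{prop:strands}
With probability at least $3/4$:
\begin{enumerate}
\item There are at most $M=N\Lambda^{O(1)}$ strands, and their closures contain no mark.
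\item Each strand meets at most one branch.
\item Outside finitely many vertical lines, a vertical segment in $W$ that meets $k$ strands contains at most $2k+1$ points of $Z$.
\end{enumerate}
\end{proposition}

We need a standard consequence of the formulas of Jensen and Crofton (see \cite{DF}). There is an absolute $C_0$ such that, if $v$ is harmonic in $|w-w_1|<C_0s$, then
\begin{equation}\label{eq:nodal}
\operatorname{length}\{v=0,\ |w-w_1|<2s\}=O\Bigl(s\log\frac{2\sup|v|}{|v(w_1)|}\Bigr).
\end{equation}

\begin{proof}
\emph{Step 1 (cover).} Apply Lemma~\ref{lem:charts} to the charges. Call a point $z$ with center $o$ \emph{deep} if no charge satisfies $4\delta|z-o|\le|c-o|\le|z-o|/(4\delta)$. The deep points lie in $O(d^2)$ annuli on which this condition holds.

Call a square \emph{light} if $\sum_c\omega_Q(c)\le\epsilon_0$, a small absolute constant. By item~2 of the lemma, the smallest square containing a point $z$ in its chart is light. For each $z$ that is not deep, select the largest light square containing it. By item~3, only $O(d\log^5d)$ selected squares have a parent. A selected top square lies within distance $O(\log d)$ of a charge with $|c-o|<r_o/2$, so by item~1 there are $O(d\Lambda^2\log^2d)$ of these. The total is at most $N\Lambda^{O(1)}$ and at most $d^2$.

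If $\epsilon_0$ is small, then $\sum_cV\le s^{-2}$ within distance $C_0s$ of a light square of side $s$. There, by \eqref{eq:mu} and the inequality $|z-o|/|z-c|\le2+2\sqrt V$,
\begin{equation}\label{eq:light}
|d\mu/dw|\le s^{-2},\qquad|\Im\mu|\le s^{-2},\qquad|\mu|=O(d/s).
\end{equation}

\emph{Step 2 (annuli).} On one of the annuli,
\[
G'=A(z-o)^\nu(1+O(d\delta)),\qquad\mu=\nu+O(d\delta),
\]
for an integer $\nu=O(d)$. We have $\nu\ne-1$ because $\oint G'dz=0$. If $\nu=0$, the annulus meets $I_\alpha$ with probability $O(d\delta)$. Otherwise the tangent of $I_\alpha$ has direction $\arg(z-o)+O(d\delta)$ modulo $\pi$. If somewhere this is within $\delta$ of $\alpha$, then
\[
(\nu+1)\alpha+\arg A\equiv O(d^2\delta)\pmod\pi,
\]
an event of probability $O(d^2\delta)$. So, with probability $1-o(1)$, the tangent of $I_\alpha$ is within $\delta$ of $\alpha$ at no deep point. In particular it is vertical at no deep point.

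\emph{Step 3 (vertical tangents).} At a vertical tangent of $I_\alpha$ we have $\arg\phi'+\psi\equiv0$. Such a point therefore lies on
\[
J_\beta=\{\Im\Theta\equiv\beta\bmod\pi\},\qquad\Theta=\phi+w-\log\mu,
\]
which does not depend on $\alpha$. We claim that, for a light square $Q$,
\begin{equation}\label{eq:J}
\mathbb E_\beta\int_{J_\beta\cap Q}|d\Im\phi|=O(\log d).
\end{equation}
Let $w_1$ maximize $|\mu|$ on $Q$, put $\mu_1=\mu(w_1)$, and let $C_1$ be a large constant. In this step primes denote derivatives in $w$.

Suppose $|\mu_1|\ge C_1/s$. By \eqref{eq:light}, $\Theta'=\mu+1-\mu'/\mu=\mu_1(1+O(1/C_1))$ and $\Im\Theta'=O(s^{-2})$. So $J_\beta\cap Q$ lies on $O(|\mu_1|s)$ Lipschitz graphs, each of length $O(s)$. Along them $\Theta'dw$ is real, hence
\[
|d\Im\phi|\le|d\Im w|+|\mu'/\mu|\,|dw|=O\bigl(s^{-2}|\mu_1|^{-1}\bigr)|dw|.
\]
The integral is $O(1)$.

Suppose $|\mu_1|<C_1/s$. On $|w-w_1|<C_0s$ we then have $\mu=O(1/s)$, so $|e^{-\phi-w}|$ varies by a bounded factor. The curve $J_\beta$ lies in the zero set of $v=\Im(e^{j\beta}\mu e^{-\phi-w})$. By \eqref{eq:nodal}, the integral is at most a constant times
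\[
s|\mu_1|\Bigl(\log\frac{2C_1}{s|\mu_1|}+\log\frac1{|\sin(\beta+\beta_1)|}\Bigr)
\]
for a fixed $\beta_1$. Its mean is $O(\log d)$, which proves \eqref{eq:J}.

By Step~2, \eqref{eq:average} and Markov's inequality, $I_\alpha$ has at most $N\Lambda^{O(1)}$ vertical tangents with probability at least $0.95$.

\emph{Step 4 (crossings with $Z$).} At a point of $Z\cap I_\alpha$ the tangent of $Z$ has direction $\alpha$. If the curves meet at an angle at most $\delta$, then $|d\Im\phi|\le\delta|\mu||dw|$ along $Z$ at that point. By Crofton's formula, $Z$ has $w$-length $O(ds)$ in a square. By \eqref{eq:average} and \eqref{eq:light}, such a crossing occurs in a given light square with probability $O(\delta d^2)$. Together with Step~2, this shows that with probability $1-o(1)$ it occurs nowhere.

Cut $I_\alpha$ at its vertical tangents, and orient a piece from left to right. Its tangent angle $\tau$ lies in $(\psi-\pi,\psi)$. The derivative of $u$ along it is $\pm|G'|\sin(\tau-\alpha)$, with a fixed sign. At every zero of $u$ we have just seen that $\tau<\alpha$. So all zeros of $u$ on the piece are simple and are crossed in the same direction, and there is at most one.

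It follows that $\#(Z\cap I_\alpha)\le N\Lambda^{O(1)}$ with probability at least $0.9$. The same holds for $Z\cap I_\psi$, because $\psi$ is also uniform modulo $\pi$.

\emph{Step 5 (conclusion).} The points of these two sets and of $\partial W$ cut the $O(d)$ arcs of $Z$ into pieces, among which are the strands of the second kind. With Step~3 this gives the bound $M$. With probability $1-O(N\delta)$ we have $u_\alpha u_\psi>0$ at all marks, which completes item~1.

A strand of the first kind meets $Z$ at most once. A strand of the second kind is an arc of $Z$ without marks, so it lies in one branch or meets none. This is item~2.

Finally, take a vertical line avoiding the charges, the vertical tangents of $I_\alpha$, and $Z\cap(I_\alpha\cup I_\psi)$. At consecutive points of $Z$ on it, $u_\psi$ has opposite signs. Either one of the two points is on a strand of the second kind, or $u_\alpha$ changes sign between them. This gives item~3.
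\end{proof}

\subsection{Encoding the ranks}

The \emph{rank} $\rho(a)$ of a mark is the number of strands that pass below $a$, counted immediately to its right.

\begin{proposition}\label{prop:ranks}
There is an outcome $(\alpha,\beta)$ satisfying Proposition~\ref{prop:strands} for which $O(N\log\Lambda)$ bits determine the horizontal order of the marks and all their ranks.
\end{proposition}

\begin{proof}
\emph{Step 1 (groups).} This step depends only on $\Sigma$ and $d$, so the decoder can repeat it. Disks cut out $O(N^3)$ subsets of the marks. By Lemma~\ref{lem:tools} there is a nonempty set $S$ of $O(N/\Lambda^2)$ marks that meets every disk containing at least $\Lambda^4$ marks. Apply Lemma~\ref{lem:charts} to $S$, and assign each other mark to a chart. A smallest square that contains an assigned mark lies in a disk missing $S$, so it contains fewer than $\Lambda^4$ marks.

In each chart, visit the squares from the smallest to the largest. If a square contains at least $\Lambda$ assigned marks that are not yet grouped, these form a \emph{group}, and the square is its \emph{cell}. Fewer than $\Lambda$ marks then remain in each top square. In each of the $\lceil\Lambda\rceil$ angular sectors, merge consecutive top squares into disjoint \emph{long cells} containing between $\Lambda$ and $2\Lambda$ remaining marks; the last one may contain fewer. These marks also form groups.

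There are $O(N/\Lambda)$ groups, each of size at most $\Lambda^4$. For a long cell define $\omega_Q$ with $s=s_0$. It is at most the sum over its top squares, so
\begin{equation}\label{eq:cells}
\sum_{\text{cells }Q}\omega_Q(c)=O(\log^5d)\qquad(c\in\mathbb C).
\end{equation}
In each group choose a base mark $a_0$, and join it to every other mark $a$ of the group by a straight segment $e$. The segment stays in the angular sector of the cell.

Call $c$ \emph{near} a square cell if $w_c$ is within distance $10s$ of it. Call $c$ near a long cell if $\Re w_c$ is within $2$ of the range of $\Re w$ on it. In both cases $\omega_Q(c)$ is at least a constant times $\Lambda^{-2}$. All points of the disk with diameter $e$ are near the cell. For a long cell this holds because on that disk
\[
\tfrac13\min(|a-o|,|a_0-o|)\le|z-o|\le2\max(|a-o|,|a_0-o|).
\]

\emph{Step 2 (the field on a cell).} We separate near and far charges, as in multipole methods \cite{GR}. Let $E=E_Q=\Lambda^2(1+\sum_c\omega_Q(c))$, summed over the charges. There are $O(E)$ near charges. By \eqref{eq:cells}, the sum of $E$ over all segments is at most $N\Lambda^{O(1)}$. On every segment of the cell,
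\begin{equation}\label{eq:model}
\phi'=g+\sum_{c\text{ near}}\frac{\pm1}{z-c}+\varepsilon,\qquad g=\frac{\mu_Q}{z-o},\qquad\int_e|\varepsilon||dz|=O(E),
\end{equation}
where $\mu_Q$ is specified by $O(\log d)$ bits and is real for a long cell.

Indeed, around a square the far part of $\mu$ is $O(d/s)$, and its derivative is $O(E/s^2)$ by \eqref{eq:mu}. We take for $\mu_Q$ its central value, rounded to the lattice $s^{-1}\mathbb Z[j]$. For a long cell, each far term $(z-o)/(z-c)$ differs from $1$ or from $0$ by $O(e^{-|\Re(w-w_c)|})$. The integral of this error along $e$ with respect to $|dw|$ is $O(\Lambda^2\omega_Q(c))$. We take for $\mu_Q$ the signed number of far charges on the inner side.

Let $e'$ be the part of $e$ where $|\phi'-g|\ge|g|/\Lambda$. It does not depend on $(\alpha,\beta)$. We claim that
\begin{equation}\label{eq:bad}
\int_{e'}|d\Im\phi|=O(\Lambda E^2).
\end{equation}
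The variation of $\arg(z-c)$ on a segment is at most $\pi$, so it suffices to bound $\int_{e'}|\Im(g\,dz)|$. If $|\mu_Q|=O(\Lambda E)$, the integral over all of $e$ is $O(|\mu_Q|s_0)$, which is enough. Otherwise, at each point of $e'$, either $|g|\le2\Lambda|\varepsilon|$, or $|z-c|=O(\Lambda E|z-o|/|\mu_Q|)$ for some near charge $c$. The first case contributes $O(\Lambda E)$, and so does each near charge. This proves \eqref{eq:bad}.

\emph{Step 3 (change of rank).} As a point moves from $a_0$ to $a$, its rank changes when it crosses a strand or passes above the endpoint of a strand. Thus
\begin{equation}\label{eq:rank}
\rho(a)-\rho(a_0)=\chi_e+\kappa_e+O(E),
\end{equation}
where $\chi_e$ is the signed number of crossings and $\kappa_e$ the signed number of endpoints below $e$. The error accounts for charges lying on $e$, each of which affects $O(1)$ strands.

A segment either meets $Z$ in $O(d)$ points or runs along it. So with probability $1-O(Nd\delta)$ no segment meets a strand of the second kind. Then $\chi_e$ is a sum over $e\cap I_\alpha$, each term being the sign of $d\Im\phi$ along $e$ times the sign of $\Im(e^{j\psi}\phi')$.

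Call a group \emph{exceptional} if $|\Im(e^{j\psi}g)|<|g|/\Lambda$ somewhere in its sector. This has probability $O(1/\Lambda)$. For any other group, the second sign is constant on $e\setminus e'$. By \eqref{eq:model},
\begin{equation}\label{eq:chi}
\chi_e=\pm\frac1\pi\Im\int_eg\,dz+O\bigl(E+\#(e'\cap I_\alpha)\bigr).
\end{equation}
By \eqref{eq:average} and \eqref{eq:bad}, the error has mean $O(\Lambda E^2)$.

In the definition of $\kappa_e$, replace $e$ by the horizontal segment from $a_0$ with the same abscissae. The result is a signed sum of four quadrant counts of left or right endpoints of strands. The change is at most the number of endpoints in the disk with diameter $e$. By \eqref{eq:cells}, these changes sum to at most $M\Lambda^{O(1)}$ over all segments.

\emph{Step 4 (the code).} Store the following:
\begin{itemize}
\item the horizontal and vertical orders of the marks, for which there are $O(N^2)$ possibilities;
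\item the strings of Lemma~\ref{lem:tools} for the left and the right endpoints, with each coordinate replaced by its position among those of the marks;
\item all the $\mu_Q$, and the ranks of the marks in $S$ and of the base marks;
\item the list of exceptional groups and the ranks of their marks.
\end{itemize}
The expected cost is $O(N)$ bits. For each remaining mark, store the sign in \eqref{eq:chi} and the integer difference $\Delta_a$ between $\rho(a)$ and its rounded prediction from \eqref{eq:rank}. This takes $O(\log(2+|\Delta_a|))$ bits. By concavity of the logarithm, the error bounds of Step~3 give a total of mean $O(N\log\Lambda)$. Markov's inequality now yields an outcome that has a code of this order and satisfies Proposition~\ref{prop:strands}.
\end{proof}

\subsection{Proof of item 2 of Theorem~\ref{thm:main}}

Fix the outcome given by Proposition~\ref{prop:ranks}, take $M\ge N$, and put $K=\lceil\Lambda^2M/N\rceil=\Lambda^{O(1)}$. We use the trapezoidal decomposition of a sample, as in \cite{CS}. We also use the separator theorem of \cite{LT}: from a planar graph with $n$ vertices one can delete $O(n/K)$ vertices so that every remaining component has at most $K^2$ vertices.

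\emph{Step 1 (trapezoids).} There are $O(M^2)$ sets of $K$ strands that are consecutive on some vertical line. By Lemma~\ref{lem:tools}, a sample of $O(N/\Lambda)$ strands meets all of them. From each endpoint of a sampled strand draw a vertical wall up and down, as far as the next sampled strand or $\partial W$. Add $O(N/\Lambda)$ further walls so that each resulting open trapezoid contains at most $\Lambda$ marks. There are $O(N/\Lambda)$ trapezoids. Each has a floor, which is a sampled strand or the bottom of $W$, and its vertical sections meet fewer than $K$ strands.

\emph{Step 2 (classes).} Set aside the branches that meet the closure of a sampled strand or have an endpoint on a wall. By item~2 of Proposition~\ref{prop:strands} there are $O(N/\Lambda)$ of them.

Each trapezoid meets $O(K)$ of the other branches. To see this, take two generic vertical sections so close to its sides that each of these branches has a point between them. Such a branch ends in the trapezoid or meets one of the sections, and item~3 of the proposition applies.

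Join two trapezoids if they share a piece of wall. The graph is planar. Apply the separator theorem, and set aside the $O(N/\Lambda)$ branches that meet a deleted trapezoid. The marks in one remaining component form a \emph{class} of size at most $K^2\Lambda$. Every branch not set aside has both ends in the same class.

\emph{Step 3 (locating the marks).} The relation ``lies below on some vertical line'' is acyclic on the strands (compare \cite{GY}). Indeed, in a shortest cycle take the strand that ends first. Both its neighbours in the cycle are present just before its right end, so they are comparable and the cycle can be shortened.

Number the strands compatibly with this relation. The number of strands below strand $i$, immediately to the right of the abscissa $x$, equals
\[
\#\{i'<i:\text{left end}\le x\}-\#\{i'<i:\text{right end}\le x\}.
\]
By Lemma~\ref{lem:tools}, $O(N)$ bits give these numbers at the abscissae of all marks, with error $K'=\Lambda^{O(1)}$. For each trapezoid store the number of its floor, its component, and the range of marks whose abscissae it spans. This costs $O(N)$ bits.

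Let $a$ be a mark not on a wall. The number of strands below the floor of its trapezoid differs from $\rho(a)$ by at most $K$. Distinct trapezoids spanning the abscissa of $a$ have distinct floors, and hence distinct such numbers, if the bottom of $W$ is given the value $-1$. The decoder can therefore list $O(K+K')$ trapezoids, one of which contains $a$. A further $O(\log\Lambda)$ bits per mark identify the trapezoid, and with it the class.

\emph{Step 4 (the assignment).} For each branch set aside, store both its ends, at a total cost of $O(N)$ bits. For every other start, store the index of its goal within its class, in $O(\log\Lambda)$ bits. The whole code has length $O(N\log\Lambda)$ and determines $\sigma_F$. Hence $|\mathcal A_d|\le\Lambda^{CN}$. This proves item~2 and completes the proof of Theorem~\ref{thm:main}. \qed

\section{Conclusions}

The largest number of assignments that the theorem of \cite{FPL} can certify on one instance is $\exp(\Theta(N\log\log N))$. This holds for arbitrary admissible functions in simply connected workspaces, and for rational functions of degree at most $\lambda N$, with $\lambda\ge2$ fixed, in all workspaces. Exterior zeros and poles can thus be far more effective than the phase, but in these settings they cannot turn the GRL into a planner for labeled robots.

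Three questions remain. With obstacles, our upper bound depends on the degree, and we do not know whether Proposition~\ref{prop:disk} has an analogue there. The constants in the two exponents do not match. Finally, the instances of Section~\ref{sec:lower} use widely different scales, so they concern point agents, and well separated starts and goals may admit fewer assignments.

\begin{thebibliography}{99}\footnotesize
\bibitem{FPL} M. Frascarelli, L. Pallottino, A. Landi, Extending harmonic function methods via root locus for coordinated path generation, arXiv:2610.31625 (2026).
\bibitem{MSS} J. Martin, D. Savitt, T. Singer, Harmonic algebraic curves and noncrossing partitions, Discrete Comput. Geom. 37 (2007).
\bibitem{EJN} A. Eremenko, D. Jakobson, N. Nadirashvili, On nodal sets and nodal domains on $S^2$ and $\mathbb R^2$, Ann. Inst. Fourier 57 (2007).
\bibitem{BEL} C. J. Bishop, A. Eremenko, K. Lazebnik, On the shapes of rational lemniscates, arXiv:2407.14610 (2024).
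\bibitem{ACNS} M. Ajtai, V. Chv\'atal, M. Newborn, E. Szemer\'edi, Crossing-free subgraphs, Ann. Discrete Math. 12 (1982).
\bibitem{Sarason} D. Sarason, Generalized interpolation in $H^\infty$, Trans. Amer. Math. Soc. 127 (1967).
\bibitem{KT} P. Khargonekar, A. Tannenbaum, Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty, IEEE Trans. Automat. Control 30 (1985).
\bibitem{WY} Z. Wei, K. Yi, The space complexity of 2-dimensional approximate range counting and combinatorial discrepancy, arXiv:1207.4382; preliminary version in SODA 2013.
\bibitem{Viro} O. Viro, Real algebraic plane curves: constructions with controlled topology, Leningrad Math. J. 1 (1990).
\bibitem{DF} H. Donnelly, C. Fefferman, Nodal sets of eigenfunctions on Riemannian manifolds, Invent. Math. 93 (1988).
\bibitem{GR} L. Greengard, V. Rokhlin, A fast algorithm for particle simulations, J. Comput. Phys. 73 (1987).
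\bibitem{CS} K. Clarkson, P. Shor, Applications of random sampling in computational geometry, II, Discrete Comput. Geom. 4 (1989).
\bibitem{LT} R. Lipton, R. Tarjan, Applications of a planar separator theorem, SIAM J. Comput. 9 (1980).
\bibitem{GY} L. Guibas, F. Yao, On translating a set of rectangles, Proc. 12th ACM STOC (1980).
\end{thebibliography}
\end{document}
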